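\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\M{\mathcal{M}}
\def\Z{\mathcal{Z}}
\def\lan{\operatorname{lan}}

\title[Asymptotics of Landmark Alternating Diffusion]{A Short Proof of the Asymptotics of Landmark Alternating Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Landmark Alternating Diffusion (LAD) is a sensor fusion algorithm due to Yeh, Wu, Talmon and Tsui, whose main theorem expands the LAD operator for small bandwidth $\epsilon$. We derive the expansion from Fubini's theorem and one elementary estimate for a single sensor, without computing any curvature. The formula originally stated is false in general when the sensors induce different metrics. We give a counterexample and prove the corrected formula in the original generality, with the same remainder. The same decomposition gives a short proof of the accompanying variance bound and improves it by the factor $\sqrt\epsilon$ that those authors conjectured.
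\end{abstract}

\maketitle

\section{Introduction}

When two sensors observe one system, a basic task is to extract the structure that their recordings share. Alternating diffusion (AD) \cite{LT,TW} does this by multiplying the diffusion matrices \cite{CL} of the two sensors. To reduce its cost, Yeh, Wu, Talmon and Tsui \cite{YWTT} route the diffusion through a small landmark set, following ROSELAND \cite{SW}. They call the result \emph{Landmark Alternating Diffusion} (LAD). Their main theorem \cite[Theorem 4.6]{YWTT} is a bias analysis, which expands the LAD integral operator up to $O(\epsilon^{3/2})$. It is complemented by a variance analysis \cite[Theorem 4.10]{YWTT}.

The bias analysis in \cite{YWTT} expands both kernels in the normal coordinates of the second sensor. It uses four geometric lemmas from \cite{TW}, a second-order expansion of the landmark degree from the theory of ROSELAND, and two further lemmas on products of kernels. Terms involving the Ricci curvature and the second fundamental form are carried along until they cancel in the last step. We know of no other proof for LAD.

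Our proof rests on two observations. First, after the order of integration is exchanged, LAD consists of two weighted averages, each of which can be treated in the geometry of its own sensor. Second, once $f(x)$ is subtracted, every weight multiplies an increment of $f$, which has size $\sqrt\epsilon$. The weights are therefore needed only up to a uniform error $O(\epsilon)$, and this error absorbs all the curvature terms. One lemma, proved here from Taylor's formula, replaces the seven auxiliary results above.

The statement itself needs a correction. In \cite[Theorem 4.6]{YWTT}, certain singular values appear with exponent $1$ instead of $-2$, and a drift term is missing. The formula as printed fails for a circle paired with an ellipse. What we prove is the corrected formula, with no added hypothesis and the same remainder. It agrees with the printed one when the two metrics coincide.

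Several ingredients have precedents. The expansion for one sensor is classical \cite{CL,HAL}, and the tangent-plane coordinates we use for it appear in \cite{CL,BS}. The closest argument is that of Shnitzer et al.\ \cite{Shn}, who compose one-sensor expansions and obtain a sum of two Laplace--Beltrami operators. They consider smooth functions and Gaussian kernels in the geodesic distance, without landmarks. Mixtures of such operators also arise for multiview diffusion maps \cite{DSW}, and the landmark normalization has since been studied for vector diffusion with one sensor \cite{YWWT}. Stability under small uniform errors in the weights is used for graph Laplacians in \cite{THJ,CW}. Our contribution is to arrange LAD so that these elementary ideas suffice for both the bias and the variance.

Section \ref{sec:back} recalls the algorithm and Section \ref{sec:main} states the results. Section \ref{sec:ex} gives the counterexample. The proofs are in Section \ref{sec:proof}.

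\section{Background on Landmark Alternating Diffusion (LAD)}\label{sec:back}

Data points $x_1,\dots,x_n$ and landmarks $z_1,\dots,z_m$ in a space $\M$ are observed through two sensors $\iota^{(\ell)}:\M\to\mathbb{R}^{p_\ell}$, $\ell=1,2$. Given positive profiles $\tilde K^{(\ell)}$ and a bandwidth $\epsilon>0$, put
\begin{equation}\label{eq:kernel}
|x-y|_\ell:=\|\iota^{(\ell)}(x)-\iota^{(\ell)}(y)\|,\qquad
K^{(\ell)}_\epsilon(x,y):=\tilde K^{(\ell)}\big(|x-y|_\ell/\sqrt\epsilon\big).
\end{equation}
Let $\mathbf W^{(\ell)}\in\mathbb{R}^{n\times m}$ have entries $K^{(\ell)}_\epsilon(x_i,z_k)$. For $\alpha\in[0,1]$, the \emph{LAD matrix} $\mathbf M_\alpha$ is defined by
\[
\mathbf A_\alpha=\mathbf W^{(1)}\operatorname{diag}\big(\mathbf W^{(2)\top}\mathbf W^{(2)}\mathbf 1_m\big)^{-\alpha}\mathbf W^{(2)\top},
\qquad
\mathbf M_\alpha=\operatorname{diag}(\mathbf A_\alpha\mathbf 1_n)^{-1}\mathbf A_\alpha .
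\]
LAD embeds the data using the leading eigenvectors of $\mathbf M_\alpha$.

The convention \eqref{eq:kernel} is the one used for the moments and proofs in \cite{YWTT}. Kernels written with the argument $|x-y|_\ell^2/\epsilon$ are covered by taking the profile $t\mapsto\tilde K^{(\ell)}(t^2)$, suitably normalized.

\section{Asymptotic Behavior of LAD on a Common Manifold}\label{sec:main}

\subsection{The manifold model}
The data are i.i.d.\ with law $\nu$. The landmarks are i.i.d.\ with law $\nu^\Z$ and independent of the data.

\begin{assumption}\label{asp}
For $\ell=1,2$ the following hold.
\begin{enumerate}
\item $\M$ is a compact smooth $d$-manifold without boundary, and $\iota^{(\ell)}$ is a $C^3$ embedding. It induces a metric $g^{(\ell)}$ with volume measure $dV^{(\ell)}$, connection $\nabla^{(\ell)}$ and Laplace--Beltrami operator $\Delta^{(\ell)}$.
\item $\tilde K^{(\ell)}\in C^1([0,\infty))$ is positive, $\int_{\mathbb{R}^d}\tilde K^{(\ell)}(|v|)\,dv=1$, and both $\tilde K^{(\ell)}(t)$ and $|\partial_t\tilde K^{(\ell)}(t)|$ are at most $c_1e^{-c_2t^2}$, where $c_1,c_2>0$.
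\item $d\nu=p^{(\ell)}dV^{(\ell)}$ and $d\nu^\Z=p^{(\ell)}_\Z dV^{(\ell)}$, with positive $C^2$ densities.
\end{enumerate}
\end{assumption}

In \cite{YWTT} the embeddings and the data density are $C^4$ and the profiles are $C^3$. The condition on the landmark density is implicit there, since the analysis divides by it and uses its $C^2$ norm.

\begin{definition}[\cite{YWTT}]\label{def}
The landmark degree, the LAD kernel and the LAD operator are
\begin{align*}
d^{(2)}_{\lan,\epsilon}(z)&=\iint K^{(2)}_\epsilon(z,y)K^{(2)}_\epsilon(y,z')\,d\nu(y)\,d\nu^\Z(z'),\\
K_{\lan,\epsilon,\alpha}(x,y)&=\int K^{(1)}_\epsilon(x,z)\,d^{(2)}_{\lan,\epsilon}(z)^{-\alpha}K^{(2)}_\epsilon(z,y)\,d\nu^\Z(z),\\
T_{\lan,\epsilon,\alpha}f(x)&=\frac{\int K_{\lan,\epsilon,\alpha}(x,y)f(y)\,d\nu(y)}{\int K_{\lan,\epsilon,\alpha}(x,y)\,d\nu(y)} .
\end{align*}
\end{definition}

\subsection{Bias analysis}
Set
\[
\mu^{(\ell)}_{2,0}:=\int_{\mathbb{R}^d}|v|^2\tilde K^{(\ell)}(|v|)\,dv,\qquad
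\sigma_\ell:=\frac{\mu^{(\ell)}_{2,0}}{2d},\qquad
q_\alpha:=\frac{(p^{(2)}_\Z)^{1-\alpha}}{(p^{(2)})^{\alpha}},
\]
and, for a positive function $\rho$,
\[
L^{(\ell)}_\rho f:=\Delta^{(\ell)}f+\frac2\rho\,g^{(\ell)}\big(\nabla^{(\ell)}\rho,\nabla^{(\ell)}f\big).
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{asp}, for $f\in C^3(\M)$ and sufficiently small $\epsilon$,
\begin{equation}\label{eq:main}
T_{\lan,\epsilon,\alpha}f(x)=f(x)+\epsilon\sigma_1L^{(1)}_{q_\alpha p^{(1)}}f(x)+\epsilon\sigma_2L^{(2)}_{p^{(2)}}f(x)+O(\epsilon^{3/2}).
\end{equation}
The remainder is at most $C\|f\|_{C^3}\,\epsilon^{3/2}$ for all $x\in\M$ and $\alpha\in[0,1]$. Here $C$ depends only on the embeddings, the profiles, and the $C^2$ norms and lower bounds of $p^{(2)}$ and $p^{(2)}_\Z$.
\end{theorem}

To compare this with \cite{YWTT}, choose a $g^{(2)}$-orthonormal basis $E_1,\dots,E_d$ of $T_x\M$ with $g^{(1)}(E_i,E_j)=\lambda_i^2\delta_{ij}$ and $\lambda_i>0$. The $\lambda_i$ are the singular values of the differential of $\iota^{(1)}\circ(\iota^{(2)})^{-1}$, called $R_x$ in \cite{YWTT}. The vectors $E_i/\lambda_i$ are $g^{(1)}$-orthonormal, so at $x$
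\begin{equation}\label{eq:frame}
L^{(1)}_{q_\alpha p^{(1)}}f=\sum_{i=1}^d\lambda_i^{-2}\Big[\nabla^{(1)^2}_{E_iE_i}f+2\Big(\frac{E_ip^{(1)}}{p^{(1)}}+\frac{E_iq_\alpha}{q_\alpha}\Big)E_if\Big].
\end{equation}
The statement of \cite[Theorem 4.6]{YWTT} is \eqref{eq:main} with \eqref{eq:frame} replaced by
\begin{equation}\label{eq:printed}
\sum_{i=1}^d\lambda_i\Big[\nabla^{(2)^2}_{E_iE_i}f+2\Big(\frac{E_ip^{(2)}}{p^{(2)}}+\frac{E_iq_\alpha}{q_\alpha}\Big)E_if\Big].
\end{equation}
The two agree if $g^{(1)}=g^{(2)}$. In general the exponent is wrong, and the Hessian and the density must be those of the first sensor, which changes the drift. Since the coefficient of $\epsilon$ is unique, Theorem \ref{thm:main} contains every case in which the printed formula is true.

The three practical conclusions drawn in \cite[Corollaries 4.7--4.9]{YWTT} survive the correction.

\begin{corollary}\label{cor}
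Let $f\in C^3(\M)$.
\begin{enumerate}
\item If $\nu^\Z=\nu$ and $\alpha=1/2$, then LAD agrees with AD to this order:
$T_{\lan,\epsilon,\alpha}f=P^{(1)}P^{(2)}f+O(\epsilon^{3/2})$, where
\[
P^{(\ell)}f(x):=\frac{\int K^{(\ell)}_\epsilon(x,y)f(y)\,d\nu(y)}{\int K^{(\ell)}_\epsilon(x,y)\,d\nu(y)} .
\]
\item If $\alpha=1$, the coefficient of $\epsilon$ in \eqref{eq:main} does not depend on $\nu^\Z$.
\item If the two metrics and the two profiles coincide, $\alpha=1/2$ and $p^{(2)}_\Z\propto(p^{(2)})^{-3}$, then that coefficient is $2\sigma_2\Delta^{(2)}f$.
\end{enumerate}
\end{corollary}

\subsection{Variance analysis}

\begin{theorem}\label{thm:var}
Suppose Assumption \ref{asp} holds. Let $f\in C^1(\M)$ and $\boldsymbol f=(f(x_i))_{i=1}^n$. Let $m=m(n)\le n$ and $\epsilon=\epsilon(n)$ satisfy $\epsilon\to0$ and $m\epsilon^{d/2}/\log n\to\infty$. Then with probability $1-O(n^{-2})$, for all $i=1,\dots,n$,
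\[
\frac1\epsilon\big[(I_n-\mathbf M_\alpha)\boldsymbol f\big](i)
=\frac{f(x_i)-T_{\lan,\epsilon,\alpha}f(x_i)}{\epsilon}
+O\Big(\frac{\sqrt{\log n}}{m^{1/2}\epsilon^{d/4+1/2}}\Big).
\]
\end{theorem}

Taking $m=\lceil n^\beta\rceil$ gives \cite[Theorem 4.10]{YWTT}, which has a stronger condition on $\epsilon$ and the exponent $d/4+1$. The exponent $d/4+1/2$ was conjectured there from numerical evidence. It is the one familiar from ordinary graph Laplacians \cite{Si,CW}.

\section{A Test Case: the Circle and the Ellipse}\label{sec:ex}

Take the pair used in the simulations of \cite[Section 5.3]{YWTT},
\[
\iota^{(1)}(\theta)=(2\cos\theta,\sin\theta),\qquad \iota^{(2)}(\theta)=(\cos\theta,\sin\theta),
\]
with data and landmarks uniform in $\theta$. Then $p^{(2)}$ and $q_\alpha$ are constant, $g^{(1)}=\lambda^2d\theta^2$ with $\lambda^2=1+3\sin^2\theta$, and $p^{(1)}=1/(2\pi\lambda)$. Since $\Delta^{(1)}f=\lambda^{-1}(\lambda^{-1}f')'$, Theorem \ref{thm:main} gives
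\begin{equation}\label{eq:ex}
\lim_{\epsilon\to0}\frac{T_{\lan,\epsilon,\alpha}f-f}{\epsilon}
=\sigma_1\Big(\frac{f''}{\lambda^2}-\frac{3\lambda'f'}{\lambda^3}\Big)+\sigma_2f''.
\end{equation}
In contrast, \eqref{eq:printed} predicts $(\sigma_1\lambda_1+\sigma_2)f''$.

Let $f(\theta)=\sin(\theta-\pi/4)$. At $\theta=\pi/4$ we have $f'=1$, $f''=0$, $\lambda^2=5/2$ and $\lambda\lambda'=3/2$. The limit \eqref{eq:ex} is $-18\sigma_1/25$, while the prediction is $0$ however $\lambda_1$ is defined. Thus a drift term is missing. At $\theta=\pi/2$ we have $\lambda=2$ and $\lambda'=0$, and the coefficient of $\sigma_1f''$ is $1/4$, not $2$. This is what scaling requires: dilating a sensor by $\lambda$ amounts to dividing its bandwidth $\epsilon$ by $\lambda^2$.

Both discrepancies can be located in the original argument. In this example
\[
\|\iota^{(1)}(\theta+t)-\iota^{(1)}(\theta)\|=\lambda|t|+\tfrac12\lambda'\,t|t|+O(|t|^3),
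\]
and the quadratic term is absent from \cite[Lemma 7.3]{YWTT}. The exponent comes from the substitution $u=R_xw$ in the proof of \cite[Lemma 7.6]{YWTT}, which should multiply the $i$-th second moment by $\lambda_i^{-2}$.

\section{Proof of the Main Theorem}\label{sec:proof}

Put $h:=\sqrt\epsilon\le1$ and $k_\ell:=h^{-d}K^{(\ell)}_\epsilon$. All error terms are uniform over $\M$ and over $\alpha\in[0,1]$. By compactness, a $C^1$ function on $\M$ is Lipschitz for both distances $|x-y|_\ell$.

\subsection{An estimate for one sensor}
In this subsection we fix $\ell$, drop it from the notation, and identify $\M$ with $\iota(\M)$.

\begin{lemma}\label{lem:one}
Let $f\in C^3(\M)$, let $\rho\in C^2(\M)$ be positive, and let $\rho_h$ be measurable with $\sup|\rho_h-\rho|=O(h^2)$. Then
\begin{align}
\int k(x,y)\,|x-y|\,dV(y)&=O(h),\label{eq:A}\\
\int k(x,y)\,\rho_h(y)\,dV(y)&=\rho(x)+O(h^2),\label{eq:B}\\
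\int k(x,y)\,[f(y)-f(x)]\,\rho_h(y)\,dV(y)&=h^2\sigma\rho(x)L_\rho f(x)+O(h^3).\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
Near $x$, write $\M$ as a graph over $T_x\M\cong\mathbb{R}^d$:
\[
y=x+u+\gamma(u),\qquad |u|<r,\qquad \gamma(u)\perp T_x\M,\quad \gamma(0)=0,\quad D\gamma(0)=0 .
\]
By compactness we may choose $r$ and a $C^3$ bound for $\gamma$ independently of $x$, so that the rest of $\M$ is at distance at least $r$ from $x$. The contribution of that part to the integrals is exponentially small.

In the chart, $|x-y|^2=|u|^2+|\gamma(u)|^2$ and $g_{ij}=\delta_{ij}+\partial_i\gamma\cdot\partial_j\gamma$. Hence
\begin{equation}\label{eq:flat}
0\le|x-y|-|u|=O(|u|^3),\qquad g_{ij}=\delta_{ij}+O(|u|^2).
\end{equation}
In particular $dV=(1+O(|u|^2))\,du$, and the gradient and Laplacian at $x$ are the Euclidean ones at $u=0$.

Substitute $u=hv$, and write $O_v(h^j)$ for a term bounded by $Ch^j(1+|v|)^3$. By \eqref{eq:flat} and the mean value theorem for $\tilde K$,
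\begin{equation}\label{eq:meas}
k(x,y)\,dV(y)=\big[\tilde K(|v|)+O_v(h^2)\,e^{-c_2|v|^2}\big]\,dv,\qquad |v|<r/h .
\end{equation}
As $|x-y|=O_v(h)$, this proves \eqref{eq:A}. Taylor's formula, with all coefficients evaluated at $u=0$, gives
\begin{align*}
\rho_h(y)&=\rho+h\,\nabla\rho\cdot v+O_v(h^2),\\
[f(y)-f(x)]\rho_h(y)&=h\rho\,\nabla f\cdot v
+h^2\Big[\frac\rho2\,v^\top(\nabla^2f)v+(\nabla\rho\cdot v)(\nabla f\cdot v)\Big]+O_v(h^3).
\end{align*}
The left sides are $O(1)$ and $O_v(h)$. The error in \eqref{eq:meas} therefore contributes $O(h^2)$ to \eqref{eq:B} and $O(h^3)$ to \eqref{eq:C}. It remains to integrate the two Taylor polynomials against $\tilde K(|v|)\,dv$, and we may do so over all of $\mathbb{R}^d$ at an exponentially small cost. This measure has mass $1$, mean $0$ and covariance $2\sigma I_d$. The integrals are thus $\rho$ and $h^2\sigma(\rho\Delta f+2\nabla\rho\cdot\nabla f)$.
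\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
By linearity, assume $\|f\|_{C^3}\le1$. Define
\begin{equation}\label{eq:defs}
\begin{gathered}
a(z):=\int k_2(z,y)\,d\nu(y),\qquad b(y):=\int k_2(y,z)\,d\nu^\Z(z),\\
D(z):=\int k_2(z,y)b(y)\,d\nu(y),\qquad w:=aD^{-\alpha},\\
s(z):=\frac1{a(z)}\int k_2(z,y)[f(y)-f(z)]\,d\nu(y).
\end{gathered}
\end{equation}
Then $D=h^{-2d}d^{(2)}_{\lan,\epsilon}$. In the definition of $T_{\lan,\epsilon,\alpha}$, integrate over $y$ first. The powers of $h$ cancel, and we obtain the exact identity
\begin{equation}\label{eq:id}
T_{\lan,\epsilon,\alpha}f(x)-f(x)
=\frac{\int k_1(x,z)\,[f(z)-f(x)+s(z)]\,w(z)\,d\nu^\Z(z)}{\int k_1(x,z)\,w(z)\,d\nu^\Z(z)}
=:\frac{N(x)}{Q(x)} .
\end{equation}

\emph{The second sensor.} Three successive applications of \eqref{eq:B} give
\begin{equation}\label{eq:abD}
a=p^{(2)}+O(h^2),\qquad b=p^{(2)}_\Z+O(h^2),\qquad D=p^{(2)}p^{(2)}_\Z+O(h^2).
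\end{equation}
The densities are bounded below, and $p^{(1)}_\Z/p^{(1)}=d\nu^\Z/d\nu=p^{(2)}_\Z/p^{(2)}$. So for small $h$,
\begin{equation}\label{eq:w}
w\,d\nu^\Z=\big(\rho+O(h^2)\big)\,dV^{(1)},\qquad
\rho:=\frac{p^{(2)}p^{(1)}_\Z}{(p^{(2)}p^{(2)}_\Z)^{\alpha}}=q_\alpha p^{(1)}\in C^2(\M).
\end{equation}
By \eqref{eq:C}, $s=h^2\sigma_2L^{(2)}_{p^{(2)}}f+O(h^3)$. The function $L^{(2)}_{p^{(2)}}f$ is $C^1$, so
\begin{equation}\label{eq:s}
s(z)=h^2\sigma_2L^{(2)}_{p^{(2)}}f(x)+O\big(h^2|x-z|_1+h^3\big).
\end{equation}

\emph{The first sensor.} Apply Lemma \ref{lem:one} with the weight \eqref{eq:w}. By \eqref{eq:B}, $Q=\rho+O(h^2)$. In $N$, use \eqref{eq:C} for the term $f(z)-f(x)$, and use \eqref{eq:s} with \eqref{eq:A} and \eqref{eq:B} for the term $s(z)$. This gives
\[
N(x)=h^2\rho(x)\Big[\sigma_1L^{(1)}_\rho f(x)+\sigma_2L^{(2)}_{p^{(2)}}f(x)\Big]+O(h^3).
\]
Dividing by $Q(x)$ proves \eqref{eq:main}. \qed

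\medskip
The radius $r$ in Lemma \ref{lem:one} can be taken arbitrarily small. Hence, for fixed $x$ and small enough $\epsilon$, only the geometry and the densities near $x$ enter the constant.

\begin{proof}[Proof of Corollary \ref{cor}]
If $w\,d\nu^\Z$ is replaced by $d\nu$, the ratio in \eqref{eq:id} becomes $P^{(1)}P^{(2)}f(x)-f(x)$. The last step above then applies with $\rho=p^{(1)}$, and (1) follows because $q_\alpha=1$ in that case. For (2), $q_1=1/p^{(2)}$. For (3), $q_\alpha p^{(1)}\propto1/p^{(2)}$, so the two drifts cancel.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}
Let $S$ be the set of all data points and landmarks, and put
\[
\delta:=\sqrt{\frac{\log n}{mh^d}}\to0,\qquad \omega_\ell(x,y):=1+\frac{|x-y|_\ell}{h}.
\]

\begin{lemma}\label{lem:var}
Fix $\ell$. Let $\eta$ be $\nu$ or $\nu^\Z$, and let $\hat\eta$ be the empirical measure of the corresponding sample. Let $\varphi=O(\omega_\ell)$ be a deterministic measurable function on $\M\times\M$, which may depend on $h$. With probability $1-O(n^{-2})$, every function $\hat\varphi$ with $\hat\varphi=\varphi+O(\delta\omega_\ell)$ on $S\times S$ satisfies
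\[
\int k_\ell(x,y)\hat\varphi(x,y)\,d\hat\eta(y)=\int k_\ell(x,y)\varphi(x,y)\,d\eta(y)+O(\delta)\qquad\text{for all }x\in S .
\]
\end{lemma}

\begin{proof}
Suppose first that $\hat\varphi=\varphi$. For fixed $x$ and $Y\sim\eta$, let $\xi=k_\ell(x,Y)\varphi(x,Y)$. The decay of the profile gives $|\xi|=O(h^{-d})$. By \eqref{eq:A} and \eqref{eq:B}, $\mathbb{E}|\xi|=O(1)$, and hence $\mathbb{E}\xi^2=O(h^{-d})$.

Condition on one point $x$ of $S$. If $x$ belongs to the sample defining $\hat\eta$, omit its own term, which changes the average by $O(1/(mh^d))=O(\delta)$. What remains is an average of $M\ge m-1$ independent copies of $\xi$. Bernstein's inequality states that, if $|\xi|\le B$, such an average differs from $\mathbb{E}\xi$ by more than $t$ with probability at most
\[
2\exp\Big(-\frac{Mt^2}{2\,\mathbb{E}\xi^2+4Bt/3}\Big).
\]
For $t=C\delta$ with a large constant $C$, this is at most $2n^{-3}$. A union bound over the at most $2n$ points of $S$ settles the case $\hat\varphi=\varphi$.

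Applying that case also to $\omega_\ell$ gives $\int k_\ell(x,y)\omega_\ell(x,y)\,d\hat\eta(y)=O(1)$ on $S$. Replacing $\varphi$ by $\hat\varphi$ therefore costs $O(\delta)$, however $\hat\varphi$ depends on the sample.
\end{proof}

Let a hat on a quantity in \eqref{eq:defs} or \eqref{eq:id} mean that $\nu$ and $\nu^\Z$ are replaced throughout by their empirical measures. This replacement turns $T_{\lan,\epsilon,\alpha}f(x_i)$ into $[\mathbf M_\alpha\boldsymbol f](i)$. Since \eqref{eq:id} holds for any two probability measures,
\[
[\mathbf M_\alpha\boldsymbol f](i)-f(x_i)=\hat N(x_i)/\hat Q(x_i).
\]
The functions $a$, $b$, $D$, $w$ and $Q$ do not involve $f$, and the previous subsection shows that they are bounded above and away from zero. As $f$ is Lipschitz, \eqref{eq:A} gives $s=O(h)$ and then $N=O(h)$.

We apply Lemma \ref{lem:var} to the six integrals in turn. With probability $1-O(n^{-2})$, all the following conclusions hold on $S$.
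\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|l}
\ell&\eta&\varphi(x,y)&\text{conclusion}\\ \hline
2&\nu&1&\hat a=a+O(\delta)\\
2&\nu^\Z&1&\hat b=b+O(\delta)\\
2&\nu&b(y)&\hat D=D+O(\delta)\\
2&\nu&[f(y)-f(x)]/h&\hat a\hat s=as+O(h\delta)\\
1&\nu^\Z&w(y)&\hat Q=Q+O(\delta)\\
1&\nu^\Z&[f(y)-f(x)+s(y)]\,w(y)/h&\hat N=N+O(h\delta)
\end{array}
\]
In each row, $\hat\varphi$ is the hatted version of $\varphi$, and the hypothesis on $\hat\varphi$ follows from the earlier rows. In particular, the first four rows give $\hat w=w+O(\delta)$ and $\hat s=s+O(h\delta)$, which is what the last two require. We conclude that $\hat N/\hat Q=N/Q+O(h\delta)$ on $S$. After division by $\epsilon=h^2$, the error is $O(\delta/h)$, as claimed. \qed

\section{Conclusion}
The LAD operator is a composition of two one-sensor averages, and the landmarks affect only the weight in one of them. Its generator is accordingly a sum of two weighted Laplacians, each in the metric of its own sensor. An error in a weight is damped by a factor $\sqrt\epsilon$, because it multiplies an increment of the test function. This removes curvature from the bias analysis and yields the conjectured rate in the variance analysis.

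\end{document}
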